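# Oscillating Error Rates for Empirical Risk Minimization: Sharp Bounds for VC Classes with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Mendelson and Philips bounded the excess risk of the empirical minimizer by a fixed point that decreases with the sample size $n$, and then sharpened this bound to the maximizer of $\xi_n'(r)-r$. We determine how often the true error rate can go up. In binary classification with VC dimension $d$, under the Bernstein condition with exponent one, the excess risk can rise with high probability at most $O(d\log n)$ times between sample sizes $n$ and $2n$, and at most $O(d)$ times starting from zero. Both bounds are attained with bounded noise. For large $d$, we construct one class and one distribution for which every empirical minimizer alternates between excess risk $0$ and the worst possible order $d\log n/n$. It does so $\Omega(d)$ times in every doubling of $n$ beyond $Cd^2$, and the maximizer of $\xi_n'(r)-r$ follows it. For each $d\ge5$ and $n\ge Cd^5$, we construct a finite class with $\Omega(d\log n)$ rises. The known localization theorem for the empirical minimizer can detect only $O(\sqrt d)$ of them.

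**Keywords:** empirical risk minimization, local complexity, Bernstein classes, learning curves, multiple descent, lower bounds.

## 1 Introduction

Local complexity bounds for empirical risk minimization improve as the sample grows, but the algorithm itself need not. The distinction matters once one asks for the exact error rate, as Bartlett, Mendelson and Philips did in [4] (see also [3]). For a star-shaped Bernstein class they gave two estimates. The first, $r_n^*$, compares empirical and true means uniformly. The second, $s_n^*$, comes from a direct analysis of the minimizer. For each $n$ they built a class where the first is constant and the second is $1/n$, and in [5] they obtained such a gap across sample sizes with one class.

These examples leave open how the gap can vary with $n$. Can the advantage of the direct analysis disappear and return? Can this happen at a fixed VC dimension, and how often? We answer these questions, up to constant factors, for classification under the Bernstein condition with exponent one.

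It is known that more data can hurt. Loog, Viering and Mey [14] exhibited non-monotone expected risk for empirical minimizers under several real-valued losses. Multiple descent has been studied for minimum-norm interpolation [13]. Chen, Min, Belkin and Karbasi [9] prescribed the ups and downs of the risk of linear regression as a function of the number of features. Bousquet et al. [8] showed how to modify a classification rule so that it becomes monotone. We are not aware of an earlier bound on the frequency of oscillation in terms of the complexity of the class.

We use the following setting. Let $Z_i=(X_i,Y_i)$ be independent copies of a pair with values in $\mathcal X\times\{0,1\}$. Let $H$ be a class of classifiers of VC dimension at most $d$, where $d\geq1$, and let $h^*$ minimize the risk in $H$. With $l_h$ the 0-1 loss, the excess loss class $F=\{l_h-l_{h^*}:h\in H\}$ consists of $\{-1,0,1\}$-valued functions. Write $\mathbb E_nf=\frac1n\sum_{i\le n}f(Z_i)$, and call
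$$G_n(f)=-\sum_{i\le n}f(Z_i)$$
the *gain* of $f$. The empirical minimizers are the functions of largest gain. We make the usual assumption that suprema and selections are measurable.

Let $F_r=\{\alpha f: f\in F,\ 0\le\alpha\le1,\ \mathbb E\alpha f=r\}$ be the level sets of the star hull of $F$. Following [4], put
$$\xi_n(r)=\mathbb E\sup_{f\in F_r}|\mathbb Ef-\mathbb E_nf|,\qquad \xi_n'(r)=\mathbb E\sup_{f\in F_r}(\mathbb Ef-\mathbb E_nf),$$
with $\sup\emptyset=-\infty$. The structural bound is $r_n^*=\inf\{r>0:\xi_n(r)\le r/4\}$. The direct estimate $s_n^*$ is the maximizer of
$$\varphi_n(r)=\xi_n'(r)-r=\frac1n\,\mathbb E\sup_{f\in F_r}G_n(f).$$
We write $r_{\epsilon,-}(n)$ and $r_{\epsilon,+}(n)$ for the infimum and supremum of $\{r:\varphi_n(r)\ge\sup\varphi_n-\epsilon\}$.

Section 3 shows that a rise of the excess risk takes at least $cn/(d\log n)$ new points, and at least $cn/d$ if it starts from a negligible level. Section 4 contains the main results, two constructions that match these bounds. In the first, the learning curve can be prescribed on blocks of sample sizes separated by factors $1+C/d$. Section 5 shows that the localization theorem of [4] cannot resolve rises shorter than $cn/\sqrt d$, and that real-valued losses obey no bound like that of Section 3.

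## 2 Preliminaries

**Definition 1.** *$F$ is a $(1,B)$-Bernstein class if $\mathbb Ef^2\le B\,\mathbb Ef$ for all $f\in F$.*

This holds when $H$ contains the Bayes classifier and the label noise is bounded away from $1/2$.

**Definition 2.** *A pair $n<N$ is an ascent through the level $a\ge0$ if each of the following has probability at least $9/10$:*

1. *Every empirical minimizer on $n$ points has $\mathbb Ef\le a$.*
2. *Every empirical minimizer on $N$ points has $\mathbb Ef>a$.*

*Ascents are disjoint if the corresponding open intervals $(n,N)$ are disjoint.*

The definition concerns every minimizer, so an ascent cannot be produced by the way ties are broken.

We need the relative deviation inequalities of Vapnik and Chervonenkis (see [7, Section 5]). Applied to the sets $\{f=1\}$ and $\{f=-1\}$, they give the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge2$, with probability at least $1-1/n$, all $f\in F$ satisfy*
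$$|\mathbb Ef-\mathbb E_nf|\le C\sqrt{\mathbb Ef^2\,\frac{d\log n}{n}}+C\,\frac{d\log n}{n}.$$

For a $(1,B)$-Bernstein class the right side is at most $\mathbb Ef/8+C_Bd\log n/n$, and this bound passes to the star hull. Consequently, after enlarging $C_B$,
$$r_n^*\le C_B\frac{d\log n}{n},\qquad \sup\varphi_n\le C_B\frac{d\log n}n,\qquad \mathbb E\hat f\le C_B\frac{d\log n}{n}. \tag{1}$$
The last inequality holds for all empirical minimizers $\hat f$ with probability at least $1-1/n$.

The next lemma is the classical double sampling argument with a long second sample.

**Lemma 1.** *Let $\mathcal A$ be a class of sets of VC dimension at most $d$, each of probability at most $v$. Let $R\ge16$ and $K\ge\max\{1,2Rnv\}$ be integers. The probability that some $A\in\mathcal A$ contains at least $K$ of $n$ sample points is at most $2(Rn+1)^dR^{-K/4}$.*

**Proof:** If there is such an $A$, select one and extend the sample to $Rn$ points. By Markov's inequality, with conditional probability at least $1/2$ the set $A$ contains at most $K$ of the new points. Its trace on the long sample then has size $s\ge K$, and at least half of the trace lies in the first $n$ positions.

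By Sauer's lemma there are at most $(Rn+1)^d$ traces. Under a random permutation of the long sample, a trace of size $s$ has the above property with probability at most $2^sR^{-s/2}\le R^{-s/4}$. ■

**Lemma 2.** *Let $X_1,\dots,X_n$ be uniform on $[0,1)$, and fix $\lfloor n/\log n\rfloor$ disjoint intervals of length $\log n/(4n)$ in $[3/4,1)$. If $n$ exceeds an absolute constant, then with probability at least $1-n^{-2}$, at least $\lfloor\sqrt n\rfloor$ of them contain no sample point.*

**Proof:** Each interval is empty with probability at least $n^{-1/4}/2$. Split the intervals into $\lfloor\sqrt n\rfloor$ groups of size at least $\sqrt n/(2\log n)$. Occupancy numbers are negatively associated [10], so a given group has no empty interval with probability at most $\exp(-n^{1/4}/(4\log n))$. Take a union bound over the groups. ■

## 3 The duration of an ascent

The function that wins at the end of an ascent may be nonzero on many sample points. The point of the next lemma is that only a few of these points are needed for its lead, because the others cancel in pairs.

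**Lemma 3.** *Let $F$ be $(1,B)$-Bernstein, and let $(n,N)$ be an ascent through $a$. Let $K$ be a positive integer such that, with probability at least $9/10$, every $g\in F$ with $\mathbb Eg\le a$ has $G_n(g)<K$. Then*
$$N-n\ge\frac1{10}\min\Big\{\frac nK,\frac1{Ba}\Big\}.$$

**Proof:** Suppose not. Select a minimizer $g$ for the first $n$ points, depending only on those points. Select a minimizer $f$ for all $N$ points, depending only on the unordered sample. Since $0\in F$, we have $G_N(f)\ge0$.

Condition on the unordered sample, so that the first $n$ points form a uniformly random subset of it. Pair each point where $f=1$ with a distinct point where $f=-1$. There remain $G_N(f)$ unpaired points where $f=-1$. Mark $\min\{G_N(f),K\}$ of them.

All marked points are among the first $n$ with probability at least $1-K(N-n)/N\ge9/10$. Exchanging the two points of every pair preserves this event and the law of the random subset. It also reverses the sign of the contribution of the pairs to $G_n(f)$. Hence, with conditional probability at least $9/20$,
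$$G_n(f)\ge\min\{G_N(f),K\}. \tag{2}$$
The event $\mathbb Ef>a$ is determined by the unordered sample, so it holds together with (2) with probability at least $\frac9{10}\cdot\frac9{20}>\frac4{10}$.

Each of the following fails with probability at most $1/10$:

- Every minimizer on the first $n$ points has expectation at most $a$.
- Every function in $F$ of expectation at most $a$ has $G_n<K$.
- If $\mathbb Eg\le a$, then $g$ vanishes at $Z_{n+1},\dots,Z_N$.

For the third, note that $P(g\ne0)=\mathbb Eg^2\le B\,\mathbb Eg$.

There is therefore an outcome on which all five statements hold. On it $G_n(f)\le G_n(g)<K$, so (2) gives
$$G_n(f)\ge G_N(f)\ge G_N(g)=G_n(g).$$
Thus $f$ is a minimizer on the first $n$ points with $\mathbb Ef>a$, a contradiction. ■

On the outcome just found, $f$ and $g$ are both minimizers at both sample sizes. The same proof therefore bounds the ascents of a minimizer that breaks ties by a fixed ordering of $H$.

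**Theorem 2.** *For every $B$ there is $c>0$ with the following property. Suppose that $H$ has VC dimension at most $d$, that $F$ is $(1,B)$-Bernstein, and that $(n,N)$ is an ascent through $a$ with $n\ge16$. Then:*

1. *$N-n\ge cn/(d\log n)$.*
2. *If $a\le n^{-2}$, then $N-n\ge cn/d$.*

*In particular, $[n,2n]$ contains $O(d\log n)$ disjoint ascents, and $O(d)$ disjoint ascents through the level $0$.*

**Proof:** By (1) at sample size $N$, we have $a\le C_Bd\log n/n$. Apply Lemma 1 with $v=Ba$ to the sets $\{g\neq0\}$ with $\mathbb Eg\le a$. These have the form $\{h\ne h^*\}$, so their VC dimension is at most $d$.

The choice $R=16$ shows that $K=\lceil32nBa+Cd\log n\rceil$ satisfies the hypothesis of Lemma 3, for a suitable absolute constant $C$. If $a\le n^{-2}$, the choice $R=n$ shows the same for $K=\lceil2B\rceil+20d$. Both claims now follow from Lemma 3. ■

## 4 Classes with oscillating error rates

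Both constructions use the same distribution $P$. The variable $X$ is uniform on $[0,1)$. On the *noisy half* $[0,1/2)$, the label is $1$ with probability $1/4$. On the *clean half* $[1/2,1)$, the label is $0$.

We identify a classifier with the set $A$ on which it predicts $1$. The Bayes classifier is $h^*=\emptyset$, and it belongs to all our classes. The excess risk of $A$ is half of its length in the noisy half plus its length in the clean half, so $F$ is $(1,2)$-Bernstein. The gain of $A$ is the number of its sample points labelled $1$ minus the number labelled $0$. Almost surely the $X_i$ are distinct.

We use the standard polynomial set systems (see, for example, [15]). Let $q$ be prime and $1\le k\le K\le q$. An *array* consists of $Kq$ disjoint intervals of a common length, called cells and indexed by $\{1,\dots,K\}\times\mathbb F_q$. Each polynomial $p$ of degree less than $k$ defines a *curve*, the union of the cells $(j,p(j))$ for $j\le K$.

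There are $q^k$ curves, and any $s\le k$ cells of a curve lie on exactly $q^{k-s}$ curves. In particular, $k$ cells determine a curve. Hence the curves together with $\emptyset$ have VC dimension at most $k$.

### Prescribing the learning curve

The example of [4] uses functions that memorize sample points and functions that avoid them. We need versions of these that start or stop working at a prescribed sample size, with relative precision $1/K$. A count of about $K$ sample points would only give precision $1/\sqrt K$.

The first device uses the second moment argument for random subset sums [11]. Let $I$ be $[0,1/4)$ or $[1/4,1/2)$. For $t\ge16K$, let $\mathcal U_t(I)$ consist of the $K$-point subsets of $I$ with
$$4(x_1+\dots+x_K)\bmod1\in[0,\tau],\qquad\tau=K!\,(16/t)^K.$$
Call $\mathcal U_t(I)$ *open* at $n$ if one of its members has gain $K$. Otherwise all its members have gain at most $K-1$. Once open, it stays open.

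**Lemma 4.** *$\mathcal U_t(I)$ is open at $n$ with probability at most $(n/t)^K$. If $K\ge4$ and $n=te^{b/K}\ge16K^2$, it is open at $n$ with probability at least $1-e^{3-b}-16K^2/n$.*

**Proof:** A sample point lies in $I$ with label $1$ with probability $1/16$. The expected number of members of gain $K$ is therefore $\binom nK16^{-K}\tau\le(n/t)^K$.

For the second claim, let $m$ be the number of such points. By Chebyshev's inequality, $m\ge\frac n{16}(1-\frac1K)$ outside an event of probability at most $16K^2/n$. In that case $m-K\ge\frac n{16}(1-\frac2K)$, so
$$\tau\binom mK\ge (n/t)^K(1-2/K)^K\ge e^{b-3}.$$
Given $m$, the sums modulo $1$ attached to distinct $K$-subsets are uniform and pairwise independent. A second application of Chebyshev's inequality completes the proof. ■

The second device lies in the clean half. Given $b\ge1$ and $T$, take a prime $q\in[e^bK,2e^bK]$ and $k=\lceil K/\log q\rceil$. Let $\mathcal V_T$ be the family of curves of an array with cell length
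$$u=\frac{k\log q}{KT}.$$
Assume that $K\ge\log q$ and $T\ge32e^bK^2$. Then $1\le Tu\le2$, and the array fits in an interval of length $1/8$. Call $\mathcal V_T$ *alive* at $n$ if some curve contains no sample point. Otherwise every curve has gain at most $-1$, at $n$ and at all later times.

**Lemma 5.** *For $n\ge T$, the family $\mathcal V_T$ is alive with probability at most $(T/n)^K$. For $n=Te^{-b/K}$, it is alive with probability at least*
$$e^{-8K^2/T}\big(\exp(e^{2-b})+e^{-b/2}\big)^{-1}.$$

**Proof:** Let $V$ be the number of empty curves. Since $q^k=e^{TKu}$, for $n\ge T$ we have
$$\mathbb EV=q^k(1-Ku)^n\le e^{-(n-T)Ku}\le(T/n)^K.$$

Now let $n=Te^{-b/K}$, and let $s$ be the number of cells common to two independent uniformly chosen curves. Expanding a product over the columns gives
$$\mathbb Ee^{nus}=\sum_{J\subset\{1,\dots,K\}}(e^{nu}-1)^{|J|}q^{-\min(|J|,k)}\le(1+e^2/q)^K+e^{-(T-n)Ku}.$$
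Since $b\le\log q\le K$, the right side is at most $\exp(e^{2-b})+e^{-b/2}$. Moreover,
$$\mathbb EV^2\le q^{2k}e^{-2nKu}\,\mathbb Ee^{nus},\qquad \mathbb EV\ge q^ke^{-nKu-nK^2u^2}.$$
The claim follows from $\Pr(V>0)\ge(\mathbb EV)^2/\mathbb EV^2$ and $2nK^2u^2\le8K^2/T$. ■

**Theorem 3.** *For every $\delta>0$ there is $C$ such that the following holds for all $d\ge C$. Take integers*
$$Cd^2\le m_1\le n_1<m_2\le n_2<\cdots\qquad\text{with}\qquad m_{j+1}\ge(1+C/d)\,n_j,$$
*and any numbers*
$$a_j\in\{0\}\cup\Big[\frac d{n_j},\ \frac{d\log n_j}{50\,n_j}\Big].$$
*There is a class $H\ni\emptyset$ of VC dimension at most $d$ such that, under $P$, for every $j$:*

1. *With probability at least $1-\delta$, for all $n\in[m_j,n_j]$, every empirical minimizer has excess risk exactly $a_j$.*
2. *For all $n\in[m_j,n_j]$ and $\epsilon=1/(2n)$,*
$$(1-7/d)\,a_j\le r_{\epsilon,-}(n)\le r_{\epsilon,+}(n)\le a_j.$$

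**Proof:** We may assume that $\delta\le1/100$. Choose $b$ large in terms of $\delta$, and then $C$ large in terms of $b$ and $\delta$. Put
$$K=\lfloor d/10\rfloor,\qquad t_j=m_je^{-b/K},\qquad T_j=n_je^{b/K}.$$
Then $K\ge0.08d$, $m_{j+1}\ge e^{2b/K}n_j$, and the hypotheses of Lemmas 2, 4 and 5 hold.

The class $H$ is the union of the following families.

- $H_0$ consists of all sets of at most $2K-1$ points.
- $H_*$ consists of all unions of at most $2K-2$ points and at most $K$ intervals in $[3/4,1)$.
- For each $j$ with $a_j>0$, the family $H_j$ consists of all unions of:
  - a member of $\mathcal U_{t_j}([0,1/4))$ and a member of $\mathcal U_{t_j}([1/4,1/2))$;
  - one curve from each of two copies of $\mathcal V_{T_j}$, placed in $[1/2,5/8)$ and $[5/8,3/4)$;
  - $K$ disjoint intervals in $[3/4,1)$, with total length chosen to make the excess risk equal to $a_j$.

The last choice is possible because the two curves have total length at most $4K/n_j<a_j$. Every set in $H$ is a union of at most $5K$ intervals, counting points as intervals. So the VC dimension is at most $10K\le d$.

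Members of $H_0$ have excess risk $0$. The gains in $H_*$, $H_0$ and $H_j$ are at most $2K-2$, $2K-1$ and $2K$, respectively. Fix $j$. We establish three facts about the block $[m_j,n_j]$.

*(a) The families $H_i$ with $i\ge1$, $i\ne j$, have gain at most $2K-2$.* For $i>j$, Lemma 4 shows that each copy of $\mathcal U_{t_i}$ is open at $n_j$ with probability at most $e^{-(2(i-j)-1)b}$. For $i<j$, Lemma 5 shows that each copy of $\mathcal V_{T_i}$ is alive at $m_j$ with probability at most $e^{-(2(j-i)-1)b}$. These probabilities sum to at most $8e^{-b}$. If none of the events occurs, each such $H_i$ falls at least two short of $2K$ throughout the block.

*(b) $H_0$ attains gain $2K-1$.* By Chernoff's bound, for any $n\ge m_1$, at least $2K$ of the first $n$ labels equal $1$ outside an event of probability $n^{-2}$. Apply this with $n=m_j$.

*(c) If $a_j>0$, then $H_j$ attains gain $2K$.* By Lemmas 4 and 5, with probability at least $1-\delta/4$, both copies of $\mathcal U_{t_j}$ are open at $m_j$ and both copies of $\mathcal V_{T_j}$ are alive at $n_j$. Since $a_j\le K\log n_j/(4n_j)$, Lemma 2 supplies $K$ intervals of the required total length that are empty at $n_j$, outside an event of probability $n_j^{-2}$.

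With probability at least $1-\delta$, all three facts hold throughout the block. Every minimizer then belongs to $H_j$ if $a_j>0$, and to $H_0$ if $a_j=0$. This proves the first claim.

For the second claim, fix $n$ in the block. Let $\Gamma\ge0$ be the largest gain in $H_*$ and the families in (a). Then $\Gamma\le2K$ almost surely, and $\Gamma\le2K-2$ with probability at least $1-\delta$. Scaled copies of these functions in the star hull also have gain at most $\Gamma$.

Suppose that $a_j=0$. By (b), $n\varphi_n(0)\ge2K-1-\delta$. For every $r>0$ we have $n\varphi_n(r)\le\mathbb E\Gamma\le2K-2+2\delta$.

Suppose that $a_j>0$. The largest gain at level $a_j$ equals $2K$ with probability at least $1-\delta$. By (b) and Lemma 2, the family $H_*$ makes it at least $2K-2$ outside an event of probability $2n^{-2}$. It is never below $-n$. Hence
$$n\varphi_n(a_j)\ge2K-2\delta-2(n+2K)n^{-2}\ge2K-3\delta.$$
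If $r\notin[(1-\frac1{2K})a_j,\,a_j]$, then any function at level $r$ obtained by scaling a member of $H_0$ or $H_j$ has gain at most $2K-1$. So
$$n\varphi_n(r)\le\mathbb E\max\{2K-1,\Gamma\}\le2K-1+\delta.$$
In both cases the gap exceeds $1/2$. Since $1/(2K)\le7/d$, the second claim follows. ■

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for every $d\ge C$, one class of VC dimension at most $d$ has the following property under $P$. For every $n\ge Cd^2$, the interval $[n,2n]$ contains at least $cd$ disjoint ascents. Each leads from excess risk $0$ to excess risk at least $cd\log n/n$.*

**Proof:** Apply Theorem 3 with $\delta=1/10$ and $m_j=n_j$. Space the integers $n_j$ as closely as the theorem permits, and let $a_j$ alternate between $0$ and its largest permitted value. ■

This matches the second part of Theorem 2. By (1), the peaks are of the order of the structural bound. Thus a single class moves indefinitely between making that bound sharp and having no excess risk at all.

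### The highest frequency

By Theorem 2, the extra factor $\log n$ is unavailable if the low phases have zero risk, so a different mechanism is needed. Maxima of many Poisson-like variables concentrate on one or two integers [1, 12]. As $n$ grows, such a maximum behaves like $\lfloor x\rfloor$ for a smoothly increasing $x$. We will make two families compete, with gains that behave like
$$2\lfloor x\rfloor\qquad\text{and}\qquad\lfloor x+\tfrac12\rfloor+\lfloor x-\tfrac12\rfloor.$$
These are never equal, and the lead changes twice in every unit of $x$.

Let $S_t$ be the difference of independent Poisson variables with means $t/4$ and $3t/4$, and put $\pi_t(i)=\Pr(S_t=i)$.

**Lemma 6.** *Let $i\ge1$ be an integer and $0<t\le i/2$.*

1. *$4i/t\le\pi_t(i-1)/\pi_t(i)\le4i/t+1$, and $\Pr(S_t\ge i)\le2\pi_t(i)$.*
2. *$\pi_t(i)$ is strictly increasing in $t$, and $t/(4ei)\le\pi_t(i)^{1/i}\le et/(4i)$.*
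3. *Let $0\le w\le t$, and let $U,U',V$ be independent with the laws of $S_{t-w},S_{t-w},S_w$. Then, for an absolute constant $C$,*
$$\Pr(U+V=U'+V=i)\le Ci^2\,\pi_t(i)^2\exp(25wi^2/t^2).$$

**Proof:** The identity $\mathbb ENg(N)=\lambda\mathbb Eg(N+1)$ for a Poisson variable $N$ of mean $\lambda$ gives
$$i\,\pi_t(i)=\tfrac t4\pi_t(i-1)-\tfrac{3t}4\pi_t(i+1).$$
This yields the lower bound on the ratio, for every $i\ge1$. Thus $\pi_t(l+1)/\pi_t(l)\le1/8$ for $l\ge i$, which gives both the upper bound and the tail estimate.

Next,
$$\partial_t\pi_t(i)=\tfrac14\pi_t(i-1)+\tfrac34\pi_t(i+1)-\pi_t(i)\ge(i/t-1)\pi_t(i)>0.$$
The bounds in the second claim follow from $e^{-t}(t/4)^i/i!\le\pi_t(i)\le(t/4)^i/i!$.

For the third claim, write $\mathbb Ez^{S_t}=e^{t\psi(z)}$, where $\psi(z)=\frac14(z-1)+\frac34(z^{-1}-1)$. Choose $z>0$ so that $\alpha=tz/4$ and $\beta=3t/(4z)$ satisfy $\alpha-\beta=i$. Then $1<z\le5i/t$ and $\alpha,\beta\le2i$.

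The number $\pi_t(i)z^ie^{-t\psi(z)}$ is the probability that independent Poisson variables with means $\alpha$ and $\beta$ differ by $i$. Their modes $\lfloor\alpha\rfloor$ and $\lfloor\beta\rfloor$ differ by $i$, so this number is at least $c/i$. By Markov's inequality, the probability in the claim is at most
$$z^{-2i}\,\mathbb Ez^{U+U'+2V}=\big(z^{-i}e^{t\psi(z)}\big)^2e^{w(\psi(z^2)-2\psi(z))}.$$
Finally, $\psi(z^2)-2\psi(z)=\frac14(z-1)^2+\frac34(z^{-1}-1)^2\le z^2$. ■

**Theorem 4.** *For every $0<\delta\le1/10$ and $\kappa>1$ there are $c,C>0$ such that the following holds for $d\ge5$ and $n\ge Cd^5$. There are a finite class $H\ni\emptyset$ of VC dimension at most $d$, levels $a>0$ and*
$$a'\ge\max\Big\{\kappa a,\ \frac{d\log n}{100\,n}\Big\},$$
*and sample sizes*
$$n\le m_1<m_1'<\dots<m_J<m_J'\le2n,\qquad J\ge cd\log n,$$
*with the following property under $P$. At each $m_j$, with probability at least $1-\delta$, every empirical minimizer has excess risk $a$. At each $m_j'$, with probability at least $1-\delta$, every empirical minimizer has excess risk $a'$.*

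**Proof:** Let $\Lambda$ be a large integer, depending on $\delta$ and $\kappa$, and put $L=\Lambda^4$. We take $n$ large in terms of $\Lambda$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $d\le n^{1/5}$.

Put $k=\lfloor d/5\rfloor$, and take a prime $q\in[n^{3/4},2n^{3/4}]$. Define
$$W=\Lambda^2\lfloor q^k/L\rfloor,\qquad i_0=\Big\lceil\frac{\log W}{\log L}\Big\rceil,\qquad \mathcal I=\mathbb Z\cap\Big[i_0,\ i_0+\frac{i_0}{\log L}\Big].$$
Then $\frac k2\log n\le\log W\le k\log n$ and $i_0\le k\log n$.

*The sample sizes.* For $i\in\mathcal I$ and $1\le y\le L$, the definitions give
$$1/L\le(y/W)^{1/i}\le e^2/L.$$
By Lemma 6, the equation $W\pi_t(i)=y$ has a unique solution $t\in(0,i/2]$, and this solution satisfies
$$\frac1L\le\frac ti\le\frac{81}L,\qquad\frac1{9L}\le\frac{\pi_t(i+1)}{\pi_t(i)}\le\frac{21}L. \tag{3}$$
Let $t_i$ be the solution for $y=\Lambda$, and $t_i'$ the solution for $y=\Lambda^3$. Since $W\pi_{t_i'}(i+1)\le21/\Lambda<\Lambda$, monotonicity gives $t_i<t_i'<t_{i+1}$.

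All these numbers lie in $[i_0/L,\,256i_0/L]$. Hence, for some $T\le128i_0/L$, the interval $[T,2T]$ contains at least
$$\frac{|\mathcal I|}4\ge\frac{k\log n}{8\log^2L}$$
consecutive terms of the alternating sequence. Put $\mu=T/n$. To each such term $t$ we attach the sample size $\lceil t/\mu\rceil\in[n,2n]$.

*The class.* Place four disjoint arrays in the noisy half, each with $K=L^2i_0$ columns and cell length $\mu/K$. This is possible because $k\le K\le q$ and their total length is $\theta=4q\mu=o(1)$. From the four arrays choose arbitrary families of curves $\mathcal A_1,\dots,\mathcal A_4$, of sizes
$$W\Lambda^2,\qquad W\Lambda^{-2},\qquad W,\qquad W.$$
Each size is an integer between $q^k/(2L)$ and $q^k$.

The class consists of $\emptyset$ and two kinds of sets.

- A *low* set is the union of a curve from $\mathcal A_1$ and a curve from $\mathcal A_2$.
- A *high* set is the union of a curve from $\mathcal A_3$, a curve from $\mathcal A_4$, and $k$ of the intervals of Lemma 2 for sample size $2n$.

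The five components lie in disjoint regions, and each has VC dimension at most $k$. So $H$ has VC dimension at most $5k\le d$. The excess risks of low and high sets are
$$a=\mu\le\frac{128\,k\log n}{Ln},\qquad a'=\mu+\frac{k\log(2n)}{8n}.$$
They satisfy the stated inequalities when $L\ge1024\kappa$. With probability $1-o(1)$, there are $k$ intervals that remain empty up to sample size $2n$. On that event the best contribution of the intervals to the gain of a high set is $0$.

*The largest gain in an array.* Fix a term $t\in\{t_i,t_i'\}$ in $[T,2T]$. The total variation distance between $\mathrm{Bin}(m,\theta)$ and $\mathrm{Poisson}(m\theta)$ is at most $\theta$ [2]. So, at a cost of $2\theta$ in probability, we may replace the sample points in the arrays by a Poisson process of intensity $(t/\mu)P$. Each curve then has gain distributed as $S_t$, and curves with no common cell have independent gains.

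Let $\mathcal A$ be one of the four families, let $\Gamma$ be its largest gain, and let $l\in\{i,i+1\}$. We claim that
$$\Pr(\Gamma\ge l)\le2|\mathcal A|\pi_t(l),\qquad\Pr(\Gamma<l)\le\frac1{|\mathcal A|\pi_t(l)}+o(1). \tag{4}$$
The first inequality is a union bound with Lemma 6.

For the second, let $V$ count the curves of gain exactly $l$. Two curves with $s$ common cells correspond to $w=st/K$ in Lemma 6. By (3),
$$25wl^2/t^2\le200s/L\le s.$$
For $1\le s<k$, at most $\binom Ksq^{k-s}$ curves share exactly $s$ cells with a given curve. Distinct curves share fewer than $k$ cells. Therefore
$$\frac{\operatorname{var}V}{(\mathbb EV)^2}\le\frac1{\mathbb EV}+2CLl^2\sum_{s\ge1}\binom Ks\Big(\frac eq\Big)^s=\frac1{\mathbb EV}+o(1),$$
because $l^2K/q=O(n^{3/5-3/4}\log^3n)$. Chebyshev's inequality proves (4).

*The comparison.* Write $\Gamma_1,\dots,\Gamma_4$ for the four largest gains. At $t=t_i$, by (3),
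$$W\Lambda^2\pi_t(i+1)\le\frac{21}\Lambda,\qquad W\Lambda^{-2}\pi_t(i)=\frac1\Lambda,\qquad W\pi_t(i)=\Lambda.$$
By (4), outside an event of probability $O(1/\Lambda)+o(1)$, we have $\Gamma_1\le i$, $\Gamma_2\le i-1$ and $\Gamma_3,\Gamma_4\ge i$. Some high set then has gain at least $2i$, while every low set and $\emptyset$ have gain at most $2i-1$. So all minimizers are high.

At $t=t_i'$,
$$W\Lambda^2\pi_t(i+1)\ge\frac\Lambda9,\qquad W\Lambda^{-2}\pi_t(i)=\Lambda,\qquad W\pi_t(i+1)\le\frac{21}\Lambda.$$
With the same bound on the exceptional probability, $\Gamma_1\ge i+1$, $\Gamma_2\ge i$ and $\Gamma_3,\Gamma_4\le i$. So all minimizers are low.

For large $\Lambda$ and $n$, the exceptional probabilities are at most $\delta$. Consecutive terms give distinct sample sizes, since their conclusions are incompatible. The pairs $(t_i',t_{i+1})$ in $[T,2T]$ give the required pairs $(m_j,m_j')$. ■

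Theorems 2 and 4 show that, for $B=2$, $d\ge5$ and $n\ge Cd^5$, the largest possible number of disjoint ascents in $[n,2n]$ is of order $d\log n$.

## 5 Discussion

Theorem 7 of [4] locates the excess risk by means of $r_{\epsilon,-}(n)$ and $r_{\epsilon,+}(n)$. Put
$$r_n'=\inf\{r>0:\xi_n'(r)\le r/4\},\qquad\Theta_n=\max\Big\{\sup\varphi_n,\ r_n',\ \frac{\log n}n\Big\}.$$
In our setting, that theorem requires a tolerance
$$\epsilon\ge c_0\sqrt{\Theta_n\log n/n} \tag{5}$$
for a constant $c_0>0$. To prove an ascent with it, one needs its upper estimate at $n$ to lie below its lower estimate at $N$. This cannot happen quickly.

**Theorem 5.** *Let $H$ have VC dimension at most $d$, and let $F$ be $(1,B)$-Bernstein. Suppose that $N>n\geq2$, that $\epsilon$ satisfies (5), and that $r_{\epsilon,+}(n)<r_{\epsilon',-}(N)$ for some $\epsilon'>0$. Then $N-n\ge cn/\sqrt d$, where $c>0$ depends only on $B$ and $c_0$.*

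**Proof:** Averaging over subsamples gives $\xi_N'\le\xi_n'$. Conditioning on the first $n$ points and using Jensen's inequality gives $N\xi_N'\ge n\xi_n'$.

The first inequality and the hypothesis imply
$$\sup\varphi_N\le\sup_{r>r_{\epsilon,+}(n)}\varphi_n(r)\le\sup\varphi_n-\epsilon.$$

By scaling in the star hull, $\xi_n'(r)/r$ is non-increasing. So $\varphi_n(r)<0\le\varphi_n(0)$ for $r>r_n'$, and the supremum of $\varphi_n$ may be taken over $r\le r_n'$. At those levels $\xi_n'(r)\le2\Theta_n$, and the second inequality gives
$$\sup\varphi_N\ge\sup\varphi_n-2(1-n/N)\Theta_n.$$
Hence $1-n/N\ge\epsilon/(2\Theta_n)$. Since $r_n'\le r_n^*$, (1) and (5) show that this is at least $c/\sqrt d$. ■

Thus the localization theorem detects $O(\sqrt d)$ disjoint ascents per doubling, whereas there can be $\Omega(d\log n)$. In Corollary 1, the maximizer of $\xi_n'(r)-r$ correctly follows all $\Omega(d)$ ascents, although the localization theorem cannot establish this.

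Lemma 3 uses the fact that the excess losses take only the values $0$ and $\pm1$. Without it, the error rate can change arbitrarily at every step, even for very simple classes.

**Theorem 6.** *Let $0\le a_n\le\log n/(4n)$ be any sequence. Under the uniform distribution on $[0,1)$, there is a $(1,2)$-Bernstein class that contains $0$, consists of step functions with at most five pieces and values in $[-1,2]$, and has the following property. For all large $n$, with probability at least $1-n^{-2}$, every empirical minimizer has expectation $a_n+n^{-2}$.*

**Proof:** Take $0$ and all functions
$$f=1_E+j^{-2}-2j^{-1}1_{\{x\}},$$
where $j\ge1$, $x\in[0,1)$, and $E$ is an interval of length $a_j$. Almost everywhere $0\le f\le2$, so $\mathbb Ef^2\le2\mathbb Ef$. Also $\mathbb Ef=a_j+j^{-2}$. Almost surely, all these functions satisfy
$$\sum_{i\le n}f(X_i)\ge\frac n{j^2}-\frac2j=n\Big(\frac1j-\frac1n\Big)^2-\frac1n.$$
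By Lemma 2, with probability at least $1-n^{-2}$ there is an empty interval of length $a_n$. The value $-1/n$ is then attained, and only by functions with $j=n$. ■

Two questions remain open. We have determined the frequency of ascents through the level $0$ and through unrestricted levels, but not its exact dependence on the level in between. We also do not know whether the bound $O(d\log n)$ holds for the 0-1 loss without the Bernstein condition. In that case the local complexities [6] can be much larger than $d\log n/n$, and Lemma 3 does not apply.

## References

1. C.W. Anderson: Extreme value theory for a class of discrete distributions with applications to some stochastic processes. J. Appl. Probab. 7, 99–113, 1970.
2. A.D. Barbour, P. Hall: On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc. 95, 473–480, 1984.
3. P.L. Bartlett, S. Mendelson: Empirical minimization. Probab. Theory Related Fields 135, 311–334, 2006.
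4. P.L. Bartlett, S. Mendelson, P. Philips: Local complexities for empirical risk minimization. COLT 2004.
5. P.L. Bartlett, S. Mendelson, P. Philips: On the optimality of sample-based estimates of the expectation of the empirical minimizer. ESAIM Probab. Stat. 14, 315–337, 2010.
6. P.L. Bartlett, O. Bousquet, S. Mendelson: Local Rademacher complexities. Ann. Statist. 33, 1497–1537, 2005.
7. S. Boucheron, O. Bousquet, G. Lugosi: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323–375, 2005.
8. O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer: Monotone learning. COLT 2022.
9. L. Chen, Y. Min, M. Belkin, A. Karbasi: Multiple descent: design your own generalization curve. NeurIPS 2021.
10. D. Dubhashi, D. Ranjan: Balls and bins: a study in negative dependence. Random Structures Algorithms 13, 99–124, 1998.
11. P. Erdős, A. Rényi: Probabilistic methods in group theory. J. Analyse Math. 14, 127–138, 1965.
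12. A.C. Kimber: A note on Poisson maxima. Z. Wahrsch. Verw. Gebiete 63, 551–552, 1983.
13. T. Liang, A. Rakhlin, X. Zhai: On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. COLT 2020.
14. M. Loog, T. Viering, A. Mey: Minimizers of the empirical risk and risk monotonicity. NeurIPS 2019.
15. N. Nisan, A. Wigderson: Hardness vs randomness. J. Comput. System Sci. 49, 149–167, 1994.
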